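# On the primal limit of the exponential multiplier method with reciprocal penalties for linear programming

Claude

*Autonomous unpublished manuscript*

We study the exponential multiplier method under the rule of Tseng and Bertsekas that makes each penalty parameter inversely proportional to its multiplier, and we ask which optimal solution it selects. For a linear program with a nonempty bounded solution set, and with exact minimizations, we prove that the constraint values at the primal iterates converge without averaging. So do the iterates themselves if all inequality constraints are penalized. The limit can depend on the starting multipliers, but it lies in an explicit finite set determined by the program. The same analysis sharpens the known quadratic rate to an exact law: unless it vanishes after finitely many steps, the dual gap satisfies $\Delta_{k+1}=\Delta_k\exp(-(\theta+o(1))/\Delta_k)$, where $\theta$ is one of finitely many explicit positive constants. Finally, we show that computing the primal limit is PSPACE-hard.

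*Key words:* Linear programming, multiplier method, exponential penalty, primal convergence, iterated linear optimization, computational complexity.

## 1. Introduction

Let $X$ be a polyhedral set in $\mathbb R^n$, let $b\in\mathbb R^n$, and let $s=(s_1,\dots,s_m)$ be an affine map from $\mathbb R^n$ to $\mathbb R^m$. We are concerned with the linear program

$$\text{(P)}\qquad \text{minimize } b^{\mathsf T}x\quad\text{subject to } x\in X,\quad s_j(x)\ge0,\quad j=1,\dots,m.$$

Its optimal value is denoted by $f^*$ and its optimal set by $X^*$. Our only hypothesis is the following.

**Assumption A.** The set $X^*$ is nonempty and bounded.

The exponential multiplier method of Kort and Bertsekas [12] starts from any positive vector $\mu^0$ and, given penalty parameters $c_j^k>0$, computes

$$x^k\in\arg\min_{x\in X}\Big\{b^{\mathsf T}x+\sum_{j=1}^m\frac{\mu_j^k}{c_j^k}\,e^{-c_j^ks_j(x)}\Big\},\tag{1.1}$$

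$$\mu_j^{k+1}=\mu_j^k\,e^{-c_j^ks_j(x^k)},\qquad j=1,\dots,m.\tag{1.2}$$

The minimum exists, since a direction of recession in (1.1) would be one for $X^*$.

Tseng and Bertsekas [16] examined two rules for the penalty parameters. The first gives all constraints a common parameter, bounded away from zero. The second is

$$c_j^k=c/\mu_j^k,\tag{1.3}$$

with a constant $c>0$. For linear programs they showed that the multipliers generated by (1.3) converge at least quadratically, provided that they converge. They gave no result on the corresponding primal sequence. This paper is about rule (1.3), and its question is: *when (P) has many solutions, does the method select one, and if so, which?*

For the first rule and $X=\mathbb R^n$, the answer is known for the averaged iterates. They converge to the centroid of $X^*$, as does the exponential penalty trajectory; see Cominetti and San Martín [5] and Iusem and Monteiro [11]. The centroid does not depend on $\mu^0$ and can be computed in polynomial time. Cruz Neto et al. [6] dispense with the averaging for a family of Bregman distances. These arguments rest on a central path, and no such path is available under (1.3).

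Rule (1.3) belongs to the family of methods with second order homogeneous kernels, developed by Ben-Tal and Zibulevsky [4] and by Auslender, Teboulle and Ben-Tiba [2]. Global quadratic convergence on linear programs is established for methods of this family in [2], and related quadratic rates appear in [1, 15]. We know of no earlier description of the primal limit under (1.3), nor of the exact rate.

We obtain three results. First, $\{s(x^k)\}$ always converges, and its limit lies in a finite set that depends neither on $c$ nor on $\mu^0$ (Proposition 3.1). No nondegeneracy is assumed. The mechanism is that the vanishing multipliers, once normalized, asymptotically follow the iteration

$$\nu^{k+1}\in\arg\max_{\nu\in Q}\,(\nu^k)^{\mathsf T}\nu\tag{1.4}$$

on a certain polytope $Q$. This is the *iterated linear optimization* of Felzenszwalb, Klivans and Paul [9]. The limit of (1.4) fixes some of the slacks $s_j$. The multipliers of the next smaller order then follow (1.4) on a new polytope, and so on.

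Second, the limit of (1.4) determines the exact rate of the dual gap (Proposition 3.2). Unless the gap vanishes after finitely many steps, reducing it to $\varepsilon$ takes $\log^*(1/\varepsilon)+O(1)$ iterations, where $\log^*$ is the iterated logarithm. A quadratic rate guarantees only $O(\log\log(1/\varepsilon))$.

Third, it is PSPACE-hard to determine which candidate is selected, even when $c=1$ and $\mu^0=(1,\dots,1)$ (Proposition 4.1). Results of this kind are known for combinatorial algorithms such as the simplex method [8], the $k$-means method [13] and Wolfe's method [7]. As in [8], our reduction starts from the iteration of a Boolean circuit.

As to notation, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $s^k=s(x^k)$. For an index set $J$, we write $\mu_J$ for the corresponding subvector, and we identify $\mathbb R^J$ with the vectors of $\mathbb R^m$ that vanish outside $J$. Constants in $O(\cdot)$ may depend on (P), $c$ and $\mu^0$.

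## 2. The dual sequence

In this section we collect the estimates on $\{\mu^k\}$ that the primal analysis needs. We claim no novelty for the convergence of $\{\mu^k\}$ itself (cf. [2]), but we need the sharper bound (2.5) below.

For $\mu\ge0$ let

$$L(x,\mu)=b^{\mathsf T}x-\mu^{\mathsf T}s(x),\qquad d(\mu)=\inf_{x\in X}L(x,\mu).$$

The function $d$ is concave and polyhedral, and it attains its maximum $f^*$. The function minimized in (1.1) has the same gradient at $x^k$ as $L(\cdot,\mu^{k+1})$. Hence, as in [16],

$$x^k\text{ minimizes }L(\cdot,\mu^{k+1})\text{ over }X,\tag{2.1}$$

$$d(\mu)\le d(\mu^{k+1})+(\mu^{k+1}-\mu)^{\mathsf T}s^k\qquad\forall\mu\ge0.\tag{2.2}$$

In particular, the *dual gap* $\Delta_k=f^*-d(\mu^k)$ is finite for $k\ge1$. By (1.2) and (1.3),

$$c\,s_j^k=\mu_j^k\ln(\mu_j^k/\mu_j^{k+1}),\tag{2.3}$$

so $s_j^k$ has the sign of $\mu_j^k-\mu_j^{k+1}$. We will combine (2.3) with the elementary inequalities

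$$v\ln(u/v)\le u-v\le u\ln(u/v)\qquad\forall u,v>0.\tag{2.4}$$

We also use Hoffman's bound [10]: for every matrix $G$ there is a constant $C$ such that, whenever the system $Gy\ge g$ is consistent, the distance from any point $y'$ to its solution set is at most $C\|(g-Gy')^+\|$. The constant does not depend on $g$. The first consequence is a global variant of [16, Lemma 4.2].

**Lemma 2.1.** *There is a constant $H>0$, depending only on (P), with the following property. If $\mu,\mu'\ge0$ and $-\infty<d(\mu)\le d(\mu')$, then some $\tilde\mu$, with each $\tilde\mu_j$ between $\mu_j$ and $\mu_j'$, satisfies*

$$d(\tilde\mu)\ge d(\mu'),\qquad\|\tilde\mu-\mu\|\le H\,(d(\mu')-d(\mu)).$$

**Proof.** Write the polyhedron $\{(\lambda,t)\mid\lambda\ge0,\ d(\lambda)\ge t\}$ as $G\lambda\ge g+th$. Consider the system in $\lambda$ consisting of $G\lambda\ge g+d(\mu')h$ and the bounds $\min\{\mu_j,\mu_j'\}\le\lambda_j\le\max\{\mu_j,\mu_j'\}$. Its matrix is fixed, $\mu'$ solves it, and $\mu$ violates it by at most $\|h\|(d(\mu')-d(\mu))$. Apply Hoffman's bound. $\square$

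**Proposition 2.1.** *Let $\rho=c/(mH)^2$. The sequence $\{\Delta_k\}_{k\ge1}$ is nonincreasing and tends to zero, and for $k\ge1$,*

$$\Delta_{k+1}\le m\,\Delta_k\exp(1-\rho/\Delta_k)\qquad\text{if }\Delta_k>0.\tag{2.5}$$

*Moreover, $\{\mu^k\}$ converges to a maximizer $\mu^\infty$ of $d$, and*

$$\|\mu^k-\mu^\infty\|\le H\Delta_k,\qquad\operatorname{dist}(x^k,X^*)=O(\Delta_k).$$

**Proof.** Let $k\ge1$. Taking $\mu=\mu^k$ in (2.2) gives

$$\Delta_k-\Delta_{k+1}\ge\sum_{j=1}^m s_j^k(\mu_j^k-\mu_j^{k+1}),\tag{2.6}$$

and every term on the right is nonnegative. Apply Lemma 2.1 to $\mu^k$ and $\mu^{k+1}$. By (2.2), the resulting vector satisfies $\sum_js_j^k(\mu_j^{k+1}-\tilde\mu_j)\ge0$. The $j$th term is negative unless $\tilde\mu_j=\mu_j^{k+1}$. Thus $\tilde\mu=\mu^{k+1}$, and

$$\|\mu^{k+1}-\mu^k\|\le H(\Delta_k-\Delta_{k+1}).\tag{2.7}$$

Suppose that $\Delta_{k+1}>0$. By Lemma 2.1, some maximizer $\bar\mu$ of $d$ satisfies $\|\bar\mu-\mu^{k+1}\|\le H\Delta_{k+1}$. By (2.2), there is an index $j$ with

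$$(\mu_j^{k+1}-\bar\mu_j)s_j^k\ge\Delta_{k+1}/m,\tag{2.8}$$

and therefore $c(s_j^k)^2\ge\rho$. We claim that for some $r\ge0$,

$$\Delta_k-\Delta_{k+1}\ge\frac{\rho}{1+r},\qquad\Delta_{k+1}\le me^{-r}\Delta_k.\tag{2.9}$$

If $s_j^k<0$, then by (2.3) and (2.4) the $j$th term of (2.6) is at least $c(s_j^k)^2$, and we may take $r=0$. If $s_j^k>0$, take $r=cs_j^k/\mu_j^k$. The $j$th term of (2.6) is then

$$c(s_j^k)^2\,\frac{1-e^{-r}}{r}=s_j^k\mu_j^{k+1}(e^r-1).$$

The left side is at least $\rho/(1+r)$. By (2.8), the right side is at least $(e^r-1)\Delta_{k+1}/m$. This proves (2.9).

Eliminating $r$, we obtain $\Delta_{k+1}\le m\Delta_k\exp(1-\rho/(\Delta_k-\Delta_{k+1}))$, which implies (2.5). Since $\Delta_k-\Delta_{k+1}\to0$, it also implies $\Delta_k\to0$. The assertions on $\{\mu^k\}$ follow by summing (2.7) and using the upper semicontinuity of $d$.

Finally, (2.3), (2.4) and (2.7) give

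$$cs_j^k\ge\mu_j^k-\mu_j^{k+1}\ge-H\Delta_k,\qquad c\mu_j^{k+1}s_j^k\le\mu_j^k(\mu_j^k-\mu_j^{k+1})=O(\Delta_k).$$

Hence $b^{\mathsf T}x^k=d(\mu^{k+1})+(\mu^{k+1})^{\mathsf T}s^k\le f^*+O(\Delta_k)$. Hoffman's bound for the system defining $X^*$ completes the proof. $\square$

**Lemma 2.2.** *For all $k\ge1$ we have $\Delta_k\ge\max_{x\in X^*}(\mu^k)^{\mathsf T}s(x)$, with equality for all large $k$.*

**Proof.** For $x\in X^*$ we have $d(\mu^k)\le f^*-(\mu^k)^{\mathsf T}s(x)$, with equality if $x$ minimizes $L(\cdot,\mu^k)$ over $X$. These minimizers form a face of $X$ that contains $x^{k-1}$. There are finitely many faces, and each of them either meets the compact set $X^*$ or has positive distance from it. Since $\operatorname{dist}(x^{k-1},X^*)\to0$, the face of minimizers meets $X^*$ for all large $k$. $\square$

## 3. Convergence analysis of the primal sequence

We first construct the finite set of possible limits. We then prove convergence to one of its elements, and the exact rate follows from the same argument.

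### 3.1. The candidate limits

Following [9], we call a point $\bar\nu$ of a polytope $Q$ a *fixed point* of $Q$ if

$$\bar\nu^{\mathsf T}\nu\le\|\bar\nu\|^2\qquad\forall\nu\in Q.$$

If a fixed point lies in the relative interior of a face, then it is orthogonal to all directions along that face. It is therefore the least-norm point of the affine hull of the face. Thus $Q$ has finitely many fixed points.

For $z\in[0,\infty)^m$, define

$$F(z)=\{x\in X^*\mid s(x)\ge z\},\qquad J(z)=\{j\mid s_j(x)>z_j\text{ for some }x\in F(z)\}.$$

We call $z$ *admissible* if $F(z)\ne\emptyset$ and $z_j=0$ for all $j\in J(z)$. Such a vector records the slacks that have already been determined, and $J(z)$ indexes the others. The vector $0$ is admissible, and $J(0)$ consists of the constraints that are inactive at some optimal solution.

Let $z$ be admissible, with $J=J(z)\ne\emptyset$. Set

$$E(z)=\{x\in X\mid b^{\mathsf T}x\le f^*,\ s_j(x)\ge z_j\ \ \forall j\notin J\},$$

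$$Q(z)=\{\nu\in\mathbb R^J\mid\nu\ge0,\ \nu^{\mathsf T}s_J(x)\le1\ \ \forall x\in E(z)\}.$$

Then $F(z)=\{x\in E(z)\mid s_J(x)\ge0\}$, and by convexity $F(z)$ contains a point with $s_J(x)>0$. Hence the polyhedron $K=s_J(E(z))-[0,\infty)^J$ has the origin in its interior. The set $Q(z)$ is the polar of $K$. It is therefore a polytope, and its polar is $K$.

A *successor* of $z$ is a vector

$$z'=z+\bar\nu/\|\bar\nu\|^2,\tag{3.1}$$

where $\bar\nu$ is a nonzero fixed point of $Q(z)$.

**Lemma 3.1.** *Every successor $z'$ of $z$ is admissible, and $J(z')$ is a proper subset of $J(z)$.*

**Proof.** The fixed point property says that $\bar\nu/\|\bar\nu\|^2$ lies in the polar of $Q(z)$, which is $K$. So some $x\in E(z)$ satisfies $s_J(x)\ge\bar\nu/\|\bar\nu\|^2$, and $F(z')\ne\emptyset$.

Now let $x$ be any point of $F(z')\subset F(z)$. For $j\notin J$ we have $s_j(x)=z_j=z_j'$. Also $1\ge\bar\nu^{\mathsf T}s_J(x)\ge\bar\nu^{\mathsf T}z_J'=1$, so $s_j(x)=z_j'$ whenever $\bar\nu_j>0$. Thus $J(z')\subset\{j\in J\mid\bar\nu_j=0\}$, and $z'$ vanishes on this set. $\square$

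Let $Z$ be the set of vectors $z$ with $J(z)=\emptyset$ that can be reached from $0$ by a possibly empty chain of successors. By Lemma 3.1, a chain has at most $m$ steps, so $Z$ is finite. It depends only on the data of (P), and it consists of rational vectors if the data are rational. For $z\in Z$ we have $F(z)=\{x\in X^*\mid s(x)=z\}$.

### 3.2. Convergence to a candidate

Call a sequence *negligible* if it is $O(\Delta_{k-l})$ for some fixed integer $l\ge0$. By Proposition 2.1, $\Delta_{k+1}\le\Delta_k^2\le\Delta_k/2$ for large $k$. Hence negligibility is preserved by addition, by multiplication with bounded sequences, by shifts of the index, by taking square roots, and by taking tail sums $\sum_{i\ge k}$.

The first lemma treats (1.4) with errors. Its convergence argument is that of [9, Theorem 1]. The error estimate is what will carry our induction from one polytope to the next.

**Lemma 3.2.** *Let $\{\nu^k\}$ be a sequence in a polytope $Q$, and let $\{\eta_k\}$ be nonnegative and summable, with*

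$$(\nu^k)^{\mathsf T}(\nu-\nu^{k+1})\le\eta_k\qquad\forall\nu\in Q.\tag{3.2}$$

*Then $\{\nu^k\}$ converges to a fixed point $\bar\nu$ of $Q$, and $\|\nu^{k+1}-\bar\nu\|^2=O(\sum_{i\ge k}\eta_i)$.*

**Proof.** Taking $\nu=\nu^k$ in (3.2) yields

$$\|\nu^{k+1}\|^2-\|\nu^k\|^2\ge\|\nu^{k+1}-\nu^k\|^2-2\eta_k.\tag{3.3}$$

Hence $\nu^{k+1}-\nu^k\to0$, and (3.2) shows that every cluster point is a fixed point. A bounded sequence with vanishing steps and finitely many cluster points converges. Let $\bar\nu$ be the limit.

Put $\gamma_k=\bar\nu^{\mathsf T}(\bar\nu-\nu^{k+1})\ge0$. By Hoffman's bound, there are points $y^k\in Q$ with $\bar\nu^{\mathsf T}y^k=\|\bar\nu\|^2$ and $\|y^k-\nu^{k+1}\|\le C\gamma_k$. For large $k$,

$$\eta_k\ge(\nu^k)^{\mathsf T}(y^k-\nu^{k+1})\ge\gamma_k-C\gamma_k\|\nu^k-\bar\nu\|\ge\gamma_k/2.$$

Using this and summing (3.3) from $k+1$ onward, we obtain

$$\|\nu^{k+1}-\bar\nu\|^2=\|\nu^{k+1}\|^2-\|\bar\nu\|^2+2\gamma_k\le2\sum_{i>k}\eta_i+4\eta_k.\qquad\square$$

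The second lemma separates the size of a group of multipliers from its direction.

**Lemma 3.3.** *Let $J$ be a nonempty index set, and write $\mu_J^k=\epsilon_k\nu^k$ and $\mu_J^{k+1}=\epsilon_{k+1}\nu^{k+1}$ with positive scalars $\epsilon_k,\epsilon_{k+1}$. Put $\tau_k=(\epsilon_k/c)\ln(\epsilon_k/\epsilon_{k+1})$. Then*

$$s_j^k=\tau_k\nu_j^k+\frac{\epsilon_k}{c}\,\nu_j^k\ln\frac{\nu_j^k}{\nu_j^{k+1}}\qquad\forall j\in J,\tag{3.4}$$

*and*

$$\tau_k\nu^k\le s_J^k+\frac{\epsilon_k}{c}\,\nu^{k+1},\qquad\tau_k(\nu^{k+1})^{\mathsf T}\nu^k\ge(\nu^{k+1})^{\mathsf T}s_J^k-\frac{\epsilon_k}{c}\,\|\nu^k\|^2.\tag{3.5}$$

**Proof.** Equation (3.4) restates (2.3). By (2.4), the quantity $w_j=\nu_j^k\ln(\nu_j^k/\nu_j^{k+1})$ satisfies $w_j\ge-\nu_j^{k+1}$ and $\nu_j^{k+1}w_j\le(\nu_j^k)^2$. These two bounds give (3.5). $\square$

We can now prove the induction step.

**Lemma 3.4.** *Let $z$ be admissible with $J=J(z)\ne\emptyset$, and suppose that $\operatorname{dist}(x^k,F(z))$ is negligible. For $k\ge1$ put*

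$$\epsilon_k=\sup_{x\in E(z)}(\mu_J^k)^{\mathsf T}s_J(x).$$

*Then $0<\epsilon_k\le\Delta_k$. In the notation of Lemma 3.3, $\{\nu^k\}$ converges to a nonzero fixed point $\bar\nu$ of $Q(z)$, and $\tau_k\to1/\|\bar\nu\|^2$. Furthermore, $\operatorname{dist}(x^k,F(z'))$ is negligible for the successor $z'$ given by (3.1).*

**Proof.** We have $\epsilon_k>0$ because $s_J>0$ at some point of $E(z)$. For $x\in E(z)$,

$$d(\mu^k)\le L(x,\mu^k)\le f^*-(\mu_J^k)^{\mathsf T}s_J(x),$$

so $\epsilon_k\le\Delta_k$. By the definition of $\epsilon_k$, the vector $\nu^k$ lies in $Q=Q(z)$.

In what follows, $\eta_k$ denotes a nonnegative negligible sequence, which we enlarge a finite number of times. Since $F(z)\subset E(z)$ and $Q$ is bounded, the hypothesis gives

$$\nu^{\mathsf T}s_J^k\le1+\eta_k\qquad\forall\nu\in Q.\tag{3.6}$$

We next show that $\nu^{k+1}$ nearly attains this bound. Consider the polyhedron

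$$E^k=\{x\in X\mid b^{\mathsf T}x\le b^{\mathsf T}x^k,\ s_j(x)\ge s_j^k\ \ \forall j\notin J\},$$

which contains $x^k$. For $x\in E^k$, property (2.1) gives

$$(\mu_J^{k+1})^{\mathsf T}(s_J^k-s_J(x))\ge b^{\mathsf T}(x^k-x)+\sum_{j\notin J}\mu_j^{k+1}(s_j(x)-s_j^k)\ge0.$$

Thus $x^k$ maximizes $(\nu^{k+1})^{\mathsf T}s_J(\cdot)$ over $E^k$, however small $\epsilon_{k+1}$ may be.

On $F(z)$ we have $b^{\mathsf T}x=f^*$ and $s_j(x)=z_j$ for $j\notin J$. So the right-hand sides defining $E^k$ and $E(z)$ differ negligibly. By Hoffman's bound, $\sup_{x\in E(z)}\operatorname{dist}(x,E^k)$ is negligible. Since $Q$ is bounded, it follows that

$$(\nu^{k+1})^{\mathsf T}s_J^k\ge\sup_{x\in E(z)}(\nu^{k+1})^{\mathsf T}s_J(x)-\eta_k=1-\eta_k.\tag{3.7}$$

Combining (3.5)–(3.7) with $\epsilon_k\le\Delta_k$, we obtain

$$\tau_k\,\nu^{\mathsf T}\nu^k\le1+\eta_k\quad\forall\nu\in Q,\qquad\tau_k(\nu^{k+1})^{\mathsf T}\nu^k\ge1-\eta_k.\tag{3.8}$$

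By the second inequality, $\tau_k$ exceeds a positive constant for large $k$. Subtracting the two inequalities therefore gives (3.2), for large $k$, with a negligible right-hand side. By Lemma 3.2, $\|\nu^k-\bar\nu\|$ is negligible for some fixed point $\bar\nu$ of $Q$. Since $\{s^k\}$ is bounded, (3.7) shows that $\bar\nu\ne0$.

Taking $\nu=\nu^{k+1}$ in (3.8), we see that $\tau_k-1/\|\bar\nu\|^2$ is negligible. The first inequality of (3.5) then yields $s_J^k\ge\bar\nu/\|\bar\nu\|^2-\eta_k\mathbf 1$. Thus $x^k$ violates the linear system defining $F(z')$ by a negligible amount. This system is consistent by Lemma 3.1, so Hoffman's bound gives the last assertion. $\square$

**Proposition 3.1.** *Let Assumption A hold, and let $\{x^k\}$ be generated by (1.1)–(1.3). Then there exist $z\in Z$ and an integer $l\ge0$ such that*

$$\|s(x^k)-z\|=O(\Delta_{k-l}).$$

*If $s$ is one-to-one on $X^*$, and in particular if $X$ is $\mathbb R^n$ or any affine set, then $\|x^k-x^\infty\|=O(\Delta_{k-l})$, where $x^\infty$ is the optimal solution with $s(x^\infty)=z$.*

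**Proof.** By Proposition 2.1, $\operatorname{dist}(x^k,F(0))$ is negligible. At most $m$ applications of Lemma 3.4 produce $z\in Z$ with $\operatorname{dist}(x^k,F(z))$ negligible. We have $s=z$ on $F(z)$, and $F(z)$ is a single point if $s$ is one-to-one on $X^*$. If $X$ is affine, two distinct optimal solutions with the same slacks would span a line in $X^*$, contrary to Assumption A. $\square$

### 3.3. The exact rate of convergence

Let $\log^*t$ be the number of times the logarithm must be applied to $t>0$ to obtain a value of at most $1$.

**Proposition 3.2.** *Let Assumption A hold, and let $\{\mu^k\}$ be generated by (1.1)–(1.3).*

(a) *If $J(0)=\emptyset$, then $\Delta_k=0$ for all large $k$.*

(b) *If $J=J(0)\ne\emptyset$, then $\Delta_k>0$ for all $k\ge1$, the vectors $\mu_J^k/\Delta_k$ converge to a nonzero fixed point $\bar\nu$ of $Q(0)$, and*

$$\lim_{k\to\infty}\Delta_k\ln\frac{\Delta_k}{\Delta_{k+1}}=\theta,\qquad\text{where }\theta=\frac{c}{\|\bar\nu\|^2}.\tag{3.9}$$

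*Consequently, $\log^*(1/\Delta_k)=k+O(1)$.*

**Proof.** Part (a) and the positivity in (b) follow from Lemma 2.2. For the rest, apply Lemma 3.4 with $z=0$. Since $X^*\subset E(0)$, and $s_j=0$ on $X^*$ for $j\notin J$, Lemma 2.2 gives $\epsilon_k\ge\Delta_k$ for large $k$. Hence $\epsilon_k=\Delta_k$, and the convergence of $\nu^k$ and $\tau_k$ gives the two limits.

Put $a_k=1/\Delta_k$. By (3.9), $(\ln a_{k+1})/a_k\to\theta$. So for large $k$,

$$\tfrac12\theta a_{k+1}\ge\exp(\tfrac12\theta a_k),\qquad2\theta a_{k+1}\le\exp(2\theta a_k).$$

The last assertion follows, because a constant factor in the argument changes $\log^*$ by a bounded amount. $\square$

For instance, suppose that (P) has a unique solution $x^*$ and $J\ne\emptyset$. Then $E(0)=\{x^*\}$, and $Q(0)$ is the simplex $\{\nu\ge0\mid\nu^{\mathsf T}s_J(x^*)\le1\}$. It follows that $\theta=c\sum_{j\in S}s_j(x^*)^2$ for some nonempty set $S$ of inactive constraints.

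By Propositions 2.1 and 3.1, the multipliers and the slacks are also within $\varepsilon$ of their limits after at most $\log^*(1/\varepsilon)+O(1)$ iterations.

## 4. The complexity of determining the limit

Proposition 3.1 does not say which element of $Z$ is reached, nor that every element can be reached. We now show that the selection is hard to predict, already for feasibility problems.

Call a polytope $R\subset\mathbb R^m$ *standard* if it contains a positive vector and $R=\operatorname{aff}(R)\cap[0,\infty)^m$. We associate with it the instance of (P) given by

$$(\mathrm P_R)\qquad b=0,\qquad X=X_R=\{x\in\mathbb R^m\mid\nu^{\mathsf T}x=1\ \ \forall\nu\in R\},\qquad s(x)=x.$$

Since $R$ is bounded, the subspace parallel to $\operatorname{aff}(R)$ contains no nonzero nonnegative vector. By Gordan's theorem, some positive vector is orthogonal to this subspace, and a positive multiple $\bar x$ of it lies in $X_R$. The feasible set is bounded because $R$ contains a positive vector. Thus Assumption A holds, and $\{x^k\}$ converges to some $x^\infty$ by Proposition 3.1.

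For $k\ge1$, the finiteness of $d(\mu^k)$ means that $\mu^k$ lies in the linear span of $R$, and then $\Delta_k=(\mu^k)^{\mathsf T}\bar x$. Hence $\nu^k=\mu^k/\Delta_k$ lies in $R$. The next lemma shows that, for large $c$, these vectors follow (1.4) from the first step.

**Lemma 4.1.** *Let $R$ be standard and let $v^0=\mu^0$. Let $v^1,v^2,\ldots$ be points of $R$ that are eventually equal to $\bar v$. Suppose that, for some $\kappa>0$ and $\Gamma>0$,*

$$(v^k)^{\mathsf T}(v^{k+1}-\nu)\ge\kappa\|v^{k+1}-\nu\|\qquad\forall\nu\in R,\ \forall k\ge0,\tag{4.1}$$

$$\|\nu\|^2\le\Gamma\qquad\forall\nu\in R\cup\{v^0\}.\tag{4.2}$$

*If $c\ge\max\{2\Gamma,16\Gamma^2/\kappa^2\}$, then the method applied to $(\mathrm P_R)$ gives $x_j^\infty=\bar v_j/\|\bar v\|^2$ for every $j$ with $\bar v_j>0$.*

**Proof.** Use Lemma 3.3 with all indices, $\epsilon_0=1$, and $\epsilon_k=\Delta_k$ for $k\ge1$. We show by induction that $\epsilon_k\le1$ and $\|\nu^k-v^k\|\le\kappa/2$. This is clear for $k=0$. Assume it for $k$. Since $\nu^{\mathsf T}x^k=1$ for all $\nu\in R$, (3.5) gives

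$$\tau_k\,\nu^{\mathsf T}\nu^k\le1+\frac{\epsilon_k\Gamma}{c}\quad\forall\nu\in R,\qquad\tau_k(\nu^{k+1})^{\mathsf T}\nu^k\ge1-\frac{\epsilon_k\Gamma}{c}\ge\frac12.\tag{4.3}$$

Hence $\tau_k\ge1/(2\Gamma)$, and in particular $\epsilon_{k+1}<\epsilon_k$. From (4.1), the induction hypothesis and (4.3),

$$\frac\kappa2\,\|v^{k+1}-\nu^{k+1}\|\le(\nu^k)^{\mathsf T}(v^{k+1}-\nu^{k+1})\le\frac{4\Gamma^2\epsilon_k}{c}.\tag{4.4}$$

By the choice of $c$, this completes the induction.

Since $\epsilon_k\to0$, (4.4) gives $\nu^k\to\bar v$, and (4.3) gives $\tau_k\to1/\|\bar v\|^2$. The conclusion follows from (3.4). $\square$

**Example.** Consider the constraints $t\ge0$, $1-t\ge0$ and $\frac32-t\ge0$ on the real line, with zero cost. In the variables $x=(t,1-t,\frac32-t)$, this is $(\mathrm P_R)$ for the segment $R$ joining $v=(1,1,0)$ and $v'=(\frac23,0,\frac23)$.

The nonzero fixed points of $Q(0)=\operatorname{conv}\{0,v,v'\}$ are $v$, $v'$ and $\frac17(5,1,4)$. So for every $c$ and $\mu^0$, the limit is $t=\frac12$, $\frac34$ or $\frac56$. For large $c$, Lemma 4.1 shows that the start $\mu^0=(1,1,1)$ leads to the centroid $t=\frac12$. The start $\mu^0=(1,1,3)$ leads to $t=\frac34$, a point determined by the redundant constraint.

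We now turn to the reduction. Given a Boolean circuit $C:\{0,1\}^p\to\{0,1\}^p$, let

$$N=2^p,\qquad\sigma^1=0,\qquad\sigma^{k+1}=C(\sigma^k).$$

It is PSPACE-hard to decide whether $\sigma_1^N=1$. Indeed, let $C$ perform one step of a halting deterministic machine with polynomial space. Encode the configurations so that the initial one is $0$, halting ones are left unchanged, and the first bit records acceptance. Then $\sigma^N$ is the halting configuration.

The following lemma, proved in the Appendix, simulates this computation by (1.4).

**Lemma 4.2.** *From $C$ one can compute in polynomial time rational equations for the affine hull of a standard polytope $R$, and positive rationals $\delta,\kappa,\Gamma$, for which there exist $v^1,v^2,\ldots\in R$ with the following properties.*

(a) *With $v^0=\mathbf 1$, conditions (4.1) and (4.2) hold, and $v^k=v^N$ for all $k\ge N$.*

(b) *For $1\le k\le N$ we have $(v_1^k,v_2^k)=\delta\,(2+\xi_k,\,2-\xi_k)$, where $\xi_k\in\{-1,0,1\}$ vanishes exactly when $k\equiv N+1\pmod 3$, and $\xi_N=2\sigma_1^N-1$.*

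**Proposition 4.1.** *Consider rational instances of (P) that satisfy Assumption A and have $b=0$, $s(x)=x$ and $X$ affine. Let $x^\infty$ be the limit of the sequence generated by (1.1)–(1.3) with $c=1$ and $\mu^0=\mathbf 1$. It is PSPACE-hard to distinguish the instances with $x_1^\infty=3x_2^\infty>0$ from those with $x_2^\infty=3x_1^\infty>0$.*

**Proof.** Take $R$ from Lemma 4.2, and an integer $c\ge\max\{2\Gamma,16\Gamma^2/\kappa^2\}$ of polynomial bit length. By Lemma 4.1, the limit for $(\mathrm P_R)$ has $(x_1^\infty,x_2^\infty)$ equal to a positive multiple of $(2+\xi_N,2-\xi_N)$. This pair is $(3,1)$ if $\sigma_1^N=1$, and $(1,3)$ otherwise.

Finally, replace $X_R$ by $cX_R$ and the constant in (1.3) by $1$. This leaves the multipliers unchanged and multiplies every $x^k$ by $c$. $\square$

Parametrizing the affine set gives the same result for $X=\mathbb R^n$, with $s_1,s_2$ in place of $x_1,x_2$.

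The construction also gives a lower bound that needs no complexity assumption. Choose $c$ to satisfy, in addition, $c\ge800\,\Gamma\max\{1,\Gamma/(\kappa\delta)\}$. Then (4.4) gives $\|\nu^k-v^k\|\le\delta/100$. Together with (3.4) and $\tau_k\ge1/(2\Gamma)$, this yields $|x_j^k/\tau_k-v_j^k|\le\delta/50$ for $j=1,2$ and $k\ge1$.

So for $1\le k\le N$, the ratio $x_1^k/x_2^k$ is within five percent of $1$ at every third iteration, and within five percent of $3$ or $\frac13$ at the others. On instances of size polynomial in $p$, the primal sequence can therefore keep oscillating for $2^p$ iterations before the rate of Section 3 takes effect.

## Appendix. Proof of Lemma 4.2

We build a polytope $P$ from a clock, a circuit and three registers, and then map it onto a standard polytope. The clock uses repeated folding, a device familiar from Ben-Tal and Nemirovski [3]. The linear description of the gates is standard.

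*The clock.* Let $h_i=2^{p-i}$. Take variables $t_0,\dots,t_p$ and $\beta_1,\dots,\beta_p\in[0,1]$, subject to $t_p=0$ and

$$\beta_i\le t_i+h_i+t_{i-1},\qquad1-\beta_i\le t_i+h_i-t_{i-1},\qquad i=1,\dots,p.$$

These constraints imply $|t_{i-1}|\le t_i+h_i$. Hence all variables are bounded, and $|t_0|\le N-1$. Call a solution *tight* if $|t_{i-1}|=t_i+h_i$ for all $i$. The value $t_0=N-1$ forces tightness.

In a tight solution, downward induction shows that the choices of signs for $t_{p-1},\dots,t_{i-1}$ make $t_{i-1}$ run exactly once through the odd integers of absolute value less than $2h_i$. The constraints then hold precisely for $\beta_i=1$ if $t_{i-1}>0$, and for $\beta_i=0$ if $t_{i-1}<0$. Thus, for each $k=1,\dots,N$, there is exactly one tight solution with $t_0=N+1-2k$. We say that it shows *time* $k$.

Define the affine functions

$$q=\sum_{i=1}^p(2h_it_i+h_i^2),\qquad u=N+t_0,\qquad\lambda=-\tfrac12q-(N+2)t_0.$$

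Summing the inequalities $t_{i-1}^2\le(t_i+h_i)^2$ gives $t_0^2\le q$, with equality exactly for tight solutions. Let $u_k=2N+1-2k$ be the value of $u$ at time $k$. Then

$$u_ku+\lambda\le u_kN+\big(N+1-2(k+1)\big)t_0-\tfrac12t_0^2,$$

again with equality exactly for tight solutions. Maximizing the right side over $|t_0|\le N-1$, we find that

$$u_ku+\lambda\ \text{ is maximized only when the clock shows time }k^+=\min\{k+1,N\}.\tag{A.1}$$

*The circuit.* At a tight solution, the time can be computed from $\beta$ by the recursion $t_{i-1}=(2\beta_i-1)(t_i+h_i)$. So a circuit of polynomial size with input $\beta$ computes the indicator $\phi_*$ of $k=1$, and the indicators $\phi_\alpha$ of $k\equiv\alpha\pmod3$ for $\alpha\in\mathbb Z_3$. Take also a copy of $C$, with input $\sigma$ and output $\sigma'$.

Express both circuits by NOT and AND gates, and give every wire a variable in $[0,1]$. For a NOT gate impose $\omega=1-\omega'$. For an AND gate impose

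$$\omega\le\omega',\qquad\omega\le\omega'',\qquad\omega\ge\omega'+\omega''-1.$$

When the input of either circuit is a $0$–$1$ vector, these constraints force all its wires to their Boolean values. We also impose $\sigma_i\le1-\phi_*$ for all $i$.

*The registers.* Take vectors $r_\alpha\in[-1,1]^p$, $\alpha\in\mathbb Z_3$, and impose for each $\alpha$

$$\|r_\alpha-(2\sigma-\mathbf 1)\|_\infty\le2(1-\phi_\alpha),\qquad\|r_{\alpha+1}-(2\sigma'-\mathbf 1)\|_\infty\le2(1-\phi_\alpha),\qquad\|r_{\alpha+2}\|_\infty\le1-\phi_\alpha.$$

These constraints are vacuous if $\phi_\alpha=0$. When the clock shows time $k$, they amount to

$$r_k=2\sigma-\mathbf 1,\qquad r_{k+1}=2\sigma'-\mathbf 1,\qquad r_{k+2}=0,\tag{A.2}$$

with subscripts taken modulo $3$. Write $r=(r_0,r_1,r_2)$.

*The simulation.* Let $P$ be the polytope defined by all these constraints. For $1\le k\le N$, let $y^k$ be its unique point with time $k$ and $\sigma=\sigma^k$. This point is integral. We claim:

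(i) $y^1$ is the unique maximizer of $u$ over $P$.

(ii) Among the maximizers of $u_ku+\lambda$ over $P$, the point $y^{k^+}$ is the unique maximizer of $r(y^k)^{\mathsf T}r$.

Maximizing $u$ forces time $1$, and hence $\sigma=0$. This proves (i). In (ii), the clock shows time $k^+$ by (A.1). If $k<N$, then (A.2) gives

$$r(y^k)^{\mathsf T}r=(2\sigma^{k+1}-\mathbf 1)^{\mathsf T}(2\sigma-\mathbf 1),$$

which is maximal only at $\sigma=\sigma^{k+1}$. If $k=N$, then (A.2) gives $r(y^N)^{\mathsf T}r\le2p$, with equality exactly at $\sigma=\sigma^N$. This proves (ii). In particular, each $y^k$ is a vertex of $P$.

*The standard polytope.* By linear programming, we can find in polynomial time which of the defining inequalities hold with equality throughout $P$. This yields $\operatorname{aff}(P)$ and a representation $P=\{y\in\operatorname{aff}(P)\mid\ell(y)\ge0\}$, where the affine map $\ell$ is positive on the relative interior of $P$. For $\delta>0$, define the affine map

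$$V=\big(\delta(2\cdot\mathbf 1+r),\ \ \delta(2\cdot\mathbf 1-r),\ \ u,\ \ \delta^{-2}+\delta^2\lambda,\ \ \delta^2\ell\big).$$

Up to additive constants,

$$\mathbf 1^{\mathsf T}V=[u]+\delta^2\,[\lambda+\mathbf 1^{\mathsf T}\ell],\tag{A.3}$$

$$V(y^k)^{\mathsf T}V=[u_ku+\lambda]+2\delta^2\,[r(y^k)^{\mathsf T}r]+\delta^4\,[\lambda(y^k)\lambda+\ell(y^k)^{\mathsf T}\ell].\tag{A.4}$$

The vertices of a rational polytope have bit length bounded by a fixed polynomial in the length of its description [14, Section 10.2]. Hence we can compute a polynomially bounded integer $B$ with two properties, valid for all $k$. First, $\lambda$ and the bracketed functions are at most $2^B$ in absolute value on $P$. Second, the values of a bracketed function at two vertices either agree or differ by at least $2^{-B}$.

Take $\delta=2^{-B-2}$. Comparing vertices and using (i) and (ii), we see that (A.3) is maximized over $P$ only at $y^1$, and (A.4) only at $y^{k^+}$.

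Let $R=V(P)$. The map $V$ is nonnegative on $P$ and positive on its relative interior. Conversely, $y\in\operatorname{aff}(P)$ and $V(y)\ge0$ imply $y\in P$. So $R$ is standard, and $\operatorname{aff}(R)=V(\operatorname{aff}(P))$ can be computed in polynomial time.

Put $v^0=\mathbf 1$ and $v^k=V(y^{\min\{k,N\}})$ for $k\ge1$. For every $k\ge0$, the point $v^{k+1}$ is the unique maximizer of $(v^k)^{\mathsf T}\nu$ over $R$. All the $v^k$ and all vertices of $R$ have polynomial bit length. We can therefore compute $\kappa$ and $\Gamma$ of polynomial bit length such that (4.2) holds, and (4.1) holds at every vertex $\nu$. Since the left side of (4.1) is affine in $\nu$ and the right side is convex, (4.1) holds on all of $R$. This proves (a).

Finally, let $\xi$ be the first component of the register $r_{N\bmod3}$, and order the coordinates of $V$ so that $\delta(2+\xi)$ and $\delta(2-\xi)$ come first. Then (b) follows from (A.2), with $\xi_k=\xi(y^k)$. $\square$
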